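\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{{\rm E}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\pf}{\noindent{\bf Proof}\/: }
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{Res}{Result}

\begin{document}

\begin{center}
{\Large {\bf On exact inference and attainable precision for the equivalent dose in proportional error nonlinear regression models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
Abstract
\end{center}

\noindent
In this paper, we ask whether the approximate methods used for the equivalent dose in luminescence dating can be replaced by exact ones, and how precisely this dose can be determined when many small data sets are combined. The errors are normal, with standard deviation proportional to the mean. Both answers depend on the arithmetic nature of the dose parameter $\gamma$.

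For saturating exponential, partial bleach and four parameter logistic curves, with any design and any sample size, we show that a similar test of $\gamma=\gamma_0$ has constant power unless $\gamma_0$ is a rational affine combination of the applied doses. Consequently there is no informative confidence set with exact coverage and no unbiased estimator, even when the relative error is known.

We then let $N$ specimens share $\gamma$, each with its own saturating exponential curve and relative error in a fixed compact range. The applied doses are rational and include three equally spaced doses measured in duplicate. The smallest departure from an interior value $\gamma_0$ that any test can detect is of order $N^{-1/2}$ when $\gamma_0$ is rational. For every irrational $\gamma_0$ that is not a Liouville number, it is
\[
N^{-1/2}\exp\{(\log N)^{1/3+o(1)}\}.
\]
One conservative confidence set attains both rates. In the worst case over $\gamma_0$, the loss relative to $N^{-1/2}$ is at least a positive power of $N$.

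\section{Introduction}
\label{introd}

Inference for a single parameter of a nonlinear regression model nearly always rests on an approximation. In thermoluminescence (TL) dating the parameter of interest is the equivalent dose, which is found by extrapolating one or two fitted growth curves \cite{berger}. Since the data sets are small, Lockhart and Navaratna \cite{ln} followed Kadane \cite{kadane} and let the relative error $\sigma$ tend to zero. They found biases of order $\sigma^2$ in four standard estimators, and for two of them the normal approximation requires $\sigma\sqrt n$ to stay bounded.

Two questions lie behind such a comparison. Could some other procedure remove the approximation altogether? If not, how much is lost when many small data sets are combined, so that a small systematic error is no longer hidden by the random error? We answer the first question in the negative for the models of \cite{ln} with normal errors, and for the median effective dose of a logistic curve. For the second question we determine the rate in the saturating exponential model, for rational designs containing three equally spaced duplicated doses. At almost every value of the equivalent dose, the loss exceeds every power of the logarithm of the number of data sets, but is smaller than every positive power of that number.

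In Section~\ref{models}, we describe the models. In Section~\ref{exact}, we show that nontrivial similar tests can exist only at countably many values of the equivalent dose. Section~\ref{large} contains the main result, on the precision attainable from many specimens; the inequality behind its upper bound is proved in the Appendix. Section~\ref{example} gives an example, and Section~\ref{conclude} discusses the scope of the results.

\section{Proportional error models with saturating response}
\label{models}

There are $d$ design points, with doses $x_1,\dots,x_d$. At the $i$th point we have one or more observations
\[
y_{il}=f_i(\theta)(1+\sigma\epsilon_{il}),
\]
where the $\epsilon_{il}$ are independent and standard normal. Point $i$ lies on curve $s(i)\in\{1,\dots,S\}$, and
\begin{equation}
\label{mean}
f_i(\theta)={\cal R}_i\left(e^{-c_{s(i)}(x_i-\gamma)},\,\xi\right),\qquad
\theta=(\gamma,c,\xi)\in\Gamma\times(0,\infty)^S\times\Xi .
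\end{equation}
Here $\Gamma$ is an open interval, $\Xi$ is a connected open set and ${\cal R}_i$ is a rational function. We call the model {\em saturating} if the following conditions hold.
\begin{itemize}
\item Each $f_i$ is positive and real analytic, and the set of mean vectors is closed under multiplication by positive constants.
\item For each $\xi$, the function ${\cal R}_i(z,\xi)$ has a finite positive limit as $z\to0$. If $x_i<\sup\Gamma$, the same is true as $z\to\infty$.
\end{itemize}
Three examples, with positive $a$, $a_1$, $a_2$ and $h$, are
\begin{align}
&\text{saturating exponential:} & f(x)&=a\{1-e^{-c(x-\gamma)}\},\label{se}\\
&\text{partial bleach:} & f(x)&=h+a_s\{1-e^{-c_s(x-\gamma)}\},\quad s=1,2,\label{pb}\\
&\text{logistic:} & f(x)&=h+a/\{1+e^{-c(x-\gamma)}\}.\label{lg}
\end{align}
In (\ref{se}) and (\ref{pb}) we take $\Gamma=(-\infty,\min x_i)$, and $|\gamma|$ is the equivalent dose. Model (\ref{pb}) is the model of \cite{ln}, written in terms of the point $(\gamma,h)$ at which the two curves meet. In (\ref{lg}) we take $\Gamma=\mathbb R$, and $\gamma$ is the median effective dose.

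Tests may be randomized, and statistics are assumed to have a finite mean at every parameter value. Write $p_f$ for the density of the data when the mean vector is $f\in(0,\infty)^d$. For any statistic $\phi$,
\begin{equation}
\label{analytic}
f\mapsto\int\phi\,p_f\quad\text{is real analytic on }(0,\infty)^d .
\end{equation}
Indeed, given $f$, choose a mean vector $f^*$ of the model that is strictly larger in every coordinate. The formula for $p_f$ is holomorphic in a small complex neighbourhood of $f$, and its modulus there is at most a constant times $p_{f^*}$.

Finally, let
\[
{\cal A}=\Big\{\sum u_ix_i:\ u_i\in\mathbb Q,\ \sum u_i=1\Big\}.
\]
This set is countable. It equals $\mathbb Q$ when the doses are rational and not all equal.

\section{Exact tests, confidence sets and unbiased estimators}
\label{exact}

Exact methods are known for several special problems. With additive normal errors, Williams \cite{williams}, Halperin \cite{halperin} and Hartley \cite{hartley} gave exact regions for sets of parameters that include all those entering nonlinearly. Wijsman \cite{wijsman} and Linnik \cite{linnik} constructed similar tests of polynomial hypotheses in exponential families. The impossibility theorems of Gleser and Hwang \cite{gh} and Dufour \cite{dufour} rely on parameter values near which identification fails. The results below apply when exactness is required only on a small open set, however well $\gamma$ is identified there. The device of sending a nuisance parameter to infinity is familiar from binary response models \cite{messig,chamberlain,ddm}.

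\begin{Res}
\label{res1}
Consider a saturating model with any design and any fixed $\sigma>0$. Let $\gamma_0\in\Gamma\setminus{\cal A}$. If $\E_\theta\phi$ equals a constant $\alpha$ on a nonempty relatively open subset of $\{\theta:\gamma=\gamma_0\}$, then $\E_\theta\phi=\alpha$ for every $\theta$.
\end{Res}

\pf
Put $F(f)=\int\phi\,p_f-\alpha$. By (\ref{analytic}), $F\{f(\theta)\}$ is real analytic, so it vanishes whenever $\gamma=\gamma_0$.

Fix $\xi$. The doses belong to $\cal A$, so $\gamma_0$ is not a dose, and the sign $e_i$ of $x_i-\gamma$ is constant for $\gamma$ near $\gamma_0$. Put $z_i=\exp(-c_{s(i)}|x_i-\gamma|)$. By saturation, $f_i$ is an analytic function of $z_i$ near $z_i=0$ and is positive there. Hence $F$ has an absolutely convergent expansion $\sum_m b_mz^m$ near $z=0$, where $m$ runs over multi-indices. For $\gamma$ near $\gamma_0$ and all $c_s$ large, this gives
\begin{equation}
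\label{series}
F\{f(\theta)\}=\sum_m b_m e^{-c^T\omega(m,\gamma)},\qquad
\omega_s(m,\gamma)=\sum_{i:\,s(i)=s}m_ie_i(x_i-\gamma).
\end{equation}
Call $m$ and $m'$ equivalent if $\omega(m,\gamma_0)=\omega(m',\gamma_0)$. At $\gamma=\gamma_0$ the series is zero. By uniqueness of Laplace transforms, the $b_m$ sum to zero over each equivalence class.

Let $m$ and $m'$ be equivalent, and put $v_i=e_i(m_i-m_i')$. Summing over the points of any one curve, we have $\sum v_ix_i=\gamma_0\sum v_i$. If $\sum v_i$ were nonzero, $\gamma_0$ would belong to $\cal A$. Both sums are therefore zero, and $\omega(m,\gamma)=\omega(m',\gamma)$ for every $\gamma$. Thus (\ref{series}) vanishes on an open set of values of $(\gamma,c)$, and by analyticity $F\{f(\theta)\}$ vanishes for all of them. Since $\xi$ was arbitrary, the result follows.
\done

\begin{Res}
\label{res2}
Consider a saturating model with $\sigma$ known. Let $O$ be a nonempty open set of parameter values, and let $\Gamma_O$ be the set of values of $\gamma$ occurring in $O$.
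\begin{enumerate}
\item[(a)] If $\gamma_0\in\Gamma_O\setminus{\cal A}$, every test of $\gamma=\gamma_0$ that is unbiased on $O$ has constant power.
\item[(b)] If a confidence set $\cal C$ for $\gamma$ has coverage exactly $1-\alpha$ on $O$, then $P_\theta(t\in{\cal C})=1-\alpha$ for every $\theta$ and every $t\in\Gamma_O\setminus{\cal A}$. Such values are covered equally often whether they are true or false.
\item[(c)] No estimator with finite mean throughout the model is unbiased for $\gamma$ on $O$.
\end{enumerate}
\end{Res}

\pf
In (a), continuity makes the test similar on $O\cap\{\gamma=\gamma_0\}$, and Result~\ref{res1} applies. For (b), apply Result~\ref{res1} to the conditional probability, given the data, that $t\in{\cal C}$. For (c), choose $\gamma_0\in\Gamma_O\setminus{\cal A}$. An unbiased estimator would have mean $\gamma_0$ at every parameter value, which is impossible.
\done

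The exceptional set cannot be dispensed with. This follows from a direct application of the method of Wijsman \cite{wijsman}.

\begin{Res}
\label{res3}
In a saturating model with rational doses, let $p=\dim\theta$. Suppose that $p$ design points, not all at the same dose, are each measured at least twice, and that the Jacobian of their means with respect to $\theta$ is nonsingular somewhere. Then, with $\sigma$ known or unknown, there is an unbiased test of $\gamma=\gamma_0$ of level $\alpha\in(0,1)$ with nonconstant power if and only if $\gamma_0\in\Gamma$ is rational.
\end{Res}

\pf
Necessity is Result~\ref{res2}(a). Let $\gamma_0$ be rational, and let $M$ be a common denominator of the $x_i-\gamma_0$. Under the hypothesis, the $p$ means are rational functions of the $p-1$ variables $e^{-c_s/M}$ and $\xi$. They therefore satisfy an equation $P(f)=0$ with $P$ a nonzero real polynomial. By the Jacobian condition, the analytic function $P\{f(\theta)\}$ is not identically zero.

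The statistics $u_i=y_{i1}+y_{i2}$ and $v_i=y_{i1}^2+y_{i2}^2$ at these points have joint density proportional to $\varrho(u,v)\exp\sum(\beta_iu_i-\eta_iv_i)$ on the open set where all $2v_i>u_i^2$. Here $\varrho=\prod(2v_i-u_i^2)^{-1/2}$, $\eta_i=1/(2\sigma^2f_i^2)$ and $f_i=\beta_i/(2\eta_i)$. For a large integer $k$, the function $\tilde P(\beta,\eta)=P(f)^2\prod\eta_i^k$ is a polynomial. Take a nonzero smooth $\chi\ge0$ with compact support in the open set, and put
\[
\phi=\alpha+\varepsilon\,\varrho^{-1}\tilde P(-\partial_u,\partial_v)\chi .
\]
For small $\varepsilon>0$ this is a test, and it does not involve $\sigma$. Integration by parts shows that its power is $\alpha$ plus a positive multiple of $P(f)^2$.
\done

The functions $1$, $e^{-cx}$ and $xe^{-cx}$ form a Chebyshev system. The Jacobian condition therefore holds in (\ref{se}) for any three distinct doses. In (\ref{pb}) it holds for three distinct doses on each curve, at any point where $a_1c_1\ne a_2c_2$.

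\section{Large sample behaviour with many specimens}
\label{large}

Now suppose that $N$ independent specimens are measured with the same design. Each follows model (\ref{se}) with the same $\gamma$, but has its own $(a,c,\sigma)$. We assume the following.
\begin{itemize}
\item[(A1)] The doses are rational and include three equally spaced doses, each measured at least twice.
\item[(A2)] The parameter $\gamma$ lies in a compact interval $\Gamma_0$ of positive length below the smallest dose. The $N$ triples $(a,c,\sigma)$ are arbitrary points of a fixed box $[a_-,a_+]\times[c_-,c_+]\times[\sigma_-,\sigma_+]$, where $0<a_-<a_+$, $0<c_-<c_+$ and $0<\sigma_-\le\sigma_+$.
\end{itemize}
Fix $\alpha\in(0,1/2)$. Let $\rho_N(\gamma_0)$ be the infimum of those $\rho$ for which some test of $\gamma=\gamma_0$ against $|\gamma-\gamma_0|\ge\rho$ has both error probabilities at most $\alpha$, whatever the nuisance parameters.

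This is an incidental parameter problem in the sense of Neyman and Scott \cite{ns}. The usual route to the rate $N^{-1/2}$ is an unbiased estimating function that is free of the nuisance parameters \cite{bonhomme,ddm}. By Result~\ref{res1}, at irrational $\gamma_0$ any such function has mean zero under all alternatives as well. Chamberlain \cite{chamberlain} showed that the information can be zero in binary panel models, but a statement of that kind does not give the attainable rate. The orthogonal moments of finite order of Bonhomme, Jochmans and Weidner \cite{bjw,bjw2} give the parametric rate when the nuisance parameters are estimated with increasing accuracy, which is not the case here.

A number $\gamma_0$ is {\em Diophantine} if, for some $\kappa,\mu>0$, we have $|\gamma_0-r/s|\ge\kappa s^{-\mu}$ for all integers $r$ and $s\ge1$. These are the irrational numbers that are not Liouville numbers. They include almost all real numbers and all irrational algebraic numbers. From now on, $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the design, the sets in (A2), $\alpha$ and a fixed $\gamma_0$, but not on $N$.

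\begin{Res}
\label{res4}
Assume (A1) and (A2). The following hold for all large $N$.
\begin{enumerate}
\item[(a)] If $\gamma_0$ is a rational interior point of $\Gamma_0$, then $\kappa\le N^{1/2}\rho_N(\gamma_0)\le C$.
\item[(b)] If $\gamma_0$ is a Diophantine interior point of $\Gamma_0$, then
\[
\kappa(\log N)^{1/3}\le\log\left\{N^{1/2}\rho_N(\gamma_0)\right\}\le C(\log N)^{1/3}(\log\log N)^{4/3}.
\]
\item[(c)] $\sup_{\gamma_0\in\Gamma_0}\rho_N(\gamma_0)\ge N^{-1/2+\kappa}$.
\end{enumerate}
There is a single confidence set, with coverage at least $1-\alpha$ at every parameter value, whose associated tests attain the upper bounds in (a) and (b).
\end{Res}

By (c), no estimator of $\gamma$ is $N^{1/2}$ consistent uniformly over the model. The proof of Result~\ref{res4} occupies the next two subsections and the Appendix.

Both halves use an observation of Hardy and Littlewood \cite{hl}. If $\tau$ is Diophantine and $\omega=e^{2\pi\ii\tau}$, then
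\begin{equation}
\label{product}
\prod_{l=1}^D|1-\omega^l|\ge\kappa\,2^{-D}\qquad(D\ge0).
\end{equation}
To see this, note that $e(z)=\exp\sum_{l\ge1}z^l/\{l(1-\omega^l)\}$ is holomorphic for $|z|<1$ and satisfies $e(\omega z)=(1-z)e(z)$. Its $D$th Taylor coefficient is therefore $\prod_{l\le D}(1-\omega^l)^{-1}$, and Cauchy's inequality gives (\ref{product}).

\subsection{A confidence set attaining the upper bounds}
\label{upper}

We use only the three duplicated doses. After a rational change of scale they are $x_1$, $x_1+1$ and $x_1+2$. Put $\tau=x_1-\gamma$. This change preserves both rational and Diophantine numbers. The parameters $\tau$ and $c$ range over compact intervals $T$ and $I$ in $(0,\infty)$. The three means satisfy
\begin{equation}
\label{ratios}
\frac{f_2-f_1}{f_1}=U_\tau(c),\qquad
\frac{f_3-f_2}{f_1}=U_\tau(c)e^{-c},\qquad
U_\tau(c)=\frac{1-e^{-c}}{e^{c\tau}-1}.
\end{equation}

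For one specimen, the differences $X_i=(y_{i1}-y_{i2})/\sqrt2$ are independent and centred normal, with standard deviations $\sigma f_i$. For $u>0$, a standard integral gives $\E\exp\{-u^2/(2X_1^2)\}=\exp\{-u/(\sigma f_1)\}$. Hence
\[
\psi_n=(-\partial_u)^n\exp\{-u^2/(2X_1^2)\}\big|_{u=1}
\]
has mean $W(\sigma f_1)^{-n}$, where $W=\exp\{-1/(\sigma f_1)\}$. Cauchy's inequality on $|u-1|\le1/2$ gives $|\psi_n|\le2^nn!$. With $Z$ standard normal, it follows that
\[
\E\left(\psi_{j+k}\,\frac{|X_2|^j\,|X_3|^k}{\E|Z|^j\;\E|Z|^k}\right)=W\left(\frac{f_2}{f_1}\right)^j\left(\frac{f_3}{f_1}\right)^k .
\]
Let $0\le j\le n$. By (\ref{ratios}), $U_\tau^ne^{-cj}$ is a polynomial of degree at most $n$ in $f_2/f_1$ and $f_3/f_1$. Its coefficients do not involve the parameters, and their absolute values sum to at most $2^n$. Also $(\E Z^{2k})^{1/2}\le C^k\E|Z|^k$. We thus obtain a statistic $S_{nj}$ with mean $WU_\tau^ne^{-cj}$ and standard deviation at most $C_1^nn!$, for a constant $C_1\ge1$ that depends only on the design and (A2).

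The average $\bar S_{nj}$ over the $N$ specimens has mean
\[
\mu_{nj}(\tau,G)=\int U_\tau(c)^ne^{-cj}\,dG(c),
\]
where each specimen contributes to $G$ a mass $W/N$ at its own value of $c$. By (A2), $W$ is bounded below by some $W_0>0$. So $G$ belongs to the weakly compact set $\cal G$ of positive measures on $I$ with total mass in $[W_0,1]$.

Let $\cal C$ consist of those $t\in T$ for which some $G\in{\cal G}$ satisfies
\[
|\bar S_{nj}-\mu_{nj}(t,G)|\le\{2/(\alpha N)\}^{1/2}(2C_1)^nn!\qquad\text{for all }0\le j\le n .
\]
By Chebyshev's inequality, $\cal C$ misses the true value with probability at most $(\alpha/2)\sum_n(n+1)4^{-n}<\alpha$. Its size is controlled by the following deterministic inequality, which is proved in the Appendix.

\begin{Res}
\label{res5}
Fix $\tau\in T$. For $\tau'\in T\setminus\{\tau\}$ and $G,G'\in{\cal G}$, put
\[
\delta=|\tau-\tau'|,\qquad m=\log(1/\delta),\qquad
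\eta=\sup_{0\le j\le n}\frac{|\mu_{nj}(\tau,G)-\mu_{nj}(\tau',G')|}{(2C_1)^nn!}.
\]
If $\tau$ is rational, then $\eta\ge\kappa\delta$. If $\tau$ is Diophantine, there is a $\delta_0>0$ such that $\eta\ge\kappa$ for $\delta>\delta_0$, and
\[
\eta\ge\delta\exp\{-Cm^{1/3}(\log m)^{4/3}\}\qquad\text{for }\delta\le\delta_0 .
\]
The constants do not depend on $\tau'$, $G$ or $G'$.
\end{Res}

Let $\tau$ correspond to $\gamma_0$. If $\cal C$ contains both $\tau$ and $\tau'$, then $\eta\le CN^{-1/2}$ for the corresponding measures. For rational $\tau$ this gives $\delta\le CN^{-1/2}$. For Diophantine $\tau$ and large $N$ it forces $\delta\le\delta_0$. Then either $\delta<N^{-1/2}$ or $m\le\log N$, and in both cases
\[
\delta\le N^{-1/2}\exp\{C(\log N)^{1/3}(\log\log N)^{4/3}\}.
\]
Reject the hypothesis when $\tau\notin{\cal C}$. This test has level $\alpha$. At an alternative beyond the stated distance, it rejects whenever $\cal C$ covers the true value. This proves the upper bounds in Result~\ref{res4}.

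\subsection{The lower bounds}
\label{lower}

We need a quantitative form of Result~\ref{res1}: a mean that is small under the hypothesis must have a small derivative in $\gamma$. Coman and Poletsky \cite{cp} proved related estimates for polynomials of given degree on the curve $(e^z,e^{\tau z})$. Here the functions are bounded and holomorphic, and the exponent $1/3$ comes from continuation in a half plane.

\medskip\noindent{\em A submodel.}
Now let $x_1$ be the smallest dose, rescale so that all $x_i-x_1$ are integers, and put $\tau=x_1-\gamma$. Fix $\sigma$ and interior values $a_*$, $c_*$ and $\tau_*$. In (a) and (b), $\tau_*$ corresponds to $\gamma_0$. In (c), it is any interior rational value. Let $p(b,q)$ be the density of one specimen with means
\[
f_i(b,q)=f_*\,\frac{1-bq^{x_i-x_1}}{1-b},\qquad f_*=a_*(1-e^{-c_*\tau_*}).
\]
Then $p_{c,\tau}=p(e^{-c\tau},e^{-c})$ is model (\ref{se}) with $a=f_*/(1-e^{-c\tau})$. Let $f_i^*$ be the means at $(c_*,\tau_*)$. Choose a short closed interval $J$ with left endpoint $c_*$, and restrict $\tau$ to a small neighbourhood of $\tau_*$. We may then assume that (A2) holds and that $f_i\ge0.9f_i^*$ for $c\in J$. Let $\Pi$ be the uniform distribution on $J$, and put $\bar p_\tau=\int p_{c,\tau}\,d\Pi(c)$.

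For $v\ge\tau_*$, the ratio $(1-e^{-cv})/(1-e^{-c\tau_*})$ is nonincreasing in $c$, because $x/(e^x-1)$ is decreasing. Thus $f_*\le f_i\le f_i^*$ on the compact arc $\{(q^{\tau_*},q):0\le q\le e^{-c_*}\}$, which ends at the origin. On a neighbourhood ${\cal N}\subset\mathbb C^2$ of this arc, the $f_i$ are holomorphic, $|f_i|\ge f_*/2$ and $\Rea f_i^{-2}\ge0.7(f_i^*)^{-2}$. Since $1.4>0.9^{-2}$, we have
\[
|p(b,q)|^2/\bar p_\tau\le C\exp(-\kappa|y|^2)\qquad\text{for }(b,q)\in{\cal N}.
\]
Consequently, for any real $\phi$ with $\int\phi^2\bar p_\tau\le1$, the function $F(b,q)=\int\phi\,p(b,q)$ is holomorphic and bounded by $C$ on $\cal N$. Put
\[
g(c)=F(e^{-c\tau},e^{-c}),\qquad g_1(c)=(b\,\partial_bF)(e^{-c\tau},e^{-c}).
\]
Choose $c_0>2+\max J$ so that $\cal N$ contains the bidisc $|b|\le8e^{-(c_0-2)\tau}$, $|q|\le e^{-(c_0-2)}$. Then $g$ and $g_1$ are holomorphic and bounded by $C$ on a fixed plane domain containing $[c_*,\infty)$ and the half plane $\Rea c>c_0-2$. These bounds are uniform in $\phi$, and in $\tau$ sufficiently close to $\tau_*$.

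\medskip\noindent{\em Propagation of smallness.}
We use the two constants theorem in the following form. If a holomorphic function is bounded by $C$ on a plane domain and by $\varepsilon<1$ on a given segment in it, then it is bounded by $C\varepsilon^\kappa$ on any given compact subset.

Suppose that $|g|\le\varepsilon$ on $J$. The map $\zeta(c)=(c-c_0)/(c-c_0+4)$ sends the half plane onto the unit disc, and $|g|\le C\varepsilon^\kappa$ where $|\zeta|\le1/2$. For $c\in J'=[c_0,c_0+1]$ and integer $l$, we have $1-|\zeta(c+2\pi\ii l)|^2\ge\kappa/(1+l^2)$. The three circles theorem therefore gives
\begin{equation}
\label{shift}
|g(c+2\pi\ii l)|\le C\varepsilon^{\kappa_0/(1+l^2)}\qquad(c\in J'),
\end{equation}
for a fixed $\kappa_0>0$. Fix $c\in J'$ and put $H(w)=F(we^{-c\tau},e^{-c})$. This function is holomorphic and bounded by $C$ for $|w|\le8$. It satisfies
\[
H'(1)=g_1(c),\qquad H(w_l)=g(c+2\pi\ii l),\quad\text{where }w_l=e^{-2\pi\ii l\tau}.
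\]

In case (b), take $\tau=\tau_*$ and interpolate $H$ at $w_0,\dots,w_{D-1}$. By (\ref{product}), the Lagrange basis polynomials are bounded by $C^D$ on $|w|\le2$. Hermite's remainder formula on the circle $|w|=8$ gives
\[
|H(w)|\le C^D\varepsilon^{\kappa_0/D^2}+C(3/7)^D\qquad(|w|\le2).
\]
Let $D$ be the integer part of a small multiple of $\{\log(1/\varepsilon)\}^{1/3}$. The right side, and hence $|H'(1)|$, is then at most $Ce^{-\kappa D}$.

In case (c), write $\tau_*=r/s$ and take $\tau=\tau_*+\varepsilon^{\kappa_1}$, where $2\kappa_1=\kappa_0/(1+s^2)$. Then $|w_s-1|$ has exact order $\varepsilon^{\kappa_1}$, while $H(1)$ and $H(w_s)$ are $O(\varepsilon^{2\kappa_1})$ by (\ref{shift}). Taylor's formula gives $|H'(1)|\le C\varepsilon^{\kappa_1}$.

The two constants theorem carries these bounds on $g_1$ from $J'$ back to $J$. With $\varepsilon=N^{-1/16}$, we have shown that
\begin{equation}
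\label{stable}
\sup_J|g|\le\varepsilon\quad\text{implies}\quad\sup_{c\in J}|c\,g_1(c)|\le\beta .
\end{equation}
Here $\beta=\exp\{-\kappa(\log N)^{1/3}\}$ in case (b), and $\beta=N^{-\kappa}$ in case (c). We may assume that $\beta\ge N^{-1/4}$.

\medskip\noindent{\em Two mixtures that cannot be distinguished.}
The function $g$ is uniformly Lipschitz on $J$, so $\sup_J|g|>\varepsilon$ implies $\int|g|\,d\Pi\ge\kappa\varepsilon^2$. Together with (\ref{stable}), this shows that, whenever $\int\phi^2\bar p_\tau\le1$,
\begin{equation}
\label{dual}
\int\phi\,\partial_\tau\bar p_\tau=-\int c\,g_1\,d\Pi\le\beta+CN^{1/8}\int|g|\,d\Pi .
\end{equation}
Use the Hilbert norm $\|v\|^2=\int v^2/\bar p_\tau$. The last term in (\ref{dual}) is the support function of the convex set
\[
\Big\{\int p_{c,\tau}\,u(c)\,d\Pi(c):\ |u|\le CN^{1/8}\Big\}.
\]
By the separation theorem, some member of this set is within $2\beta$ of $\partial_\tau\bar p_\tau$. Since $\partial_\tau\bar p_\tau$ integrates to zero, the corresponding $u$ has $|\int u\,d\Pi|\le2\beta$. After centring $u$, we have
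\[
\int u\,d\Pi=0,\qquad|u|\le CN^{1/8},\qquad
\Big\|\partial_\tau\bar p_\tau-\int p_{c,\tau}\,u\,d\Pi\Big\|\le4\beta .
\]
Put $\delta=(N\beta)^{-1/2}$, so that $\delta\le N^{-3/8}\le\beta$. For large $N$ we have $|\delta u|\le1/2$. Then $\tilde p=\int p_{c,\tau}(1+\delta u)\,d\Pi$ is a mixture of densities satisfying the hypothesis, and $\tilde p\ge\bar p_\tau/2$. Taylor's formula in the norm $\|\cdot\|$ gives
\[
\int\frac{(\bar p_{\tau+\delta}-\tilde p)^2}{\tilde p}\le2(4\beta\delta+C\delta^2)^2\le\frac{C\beta}{N}.
\]
As $\beta\to0$, the total variation distance between the $N$-fold products of $\tilde p$ and $\bar p_{\tau+\delta}$ tends to zero. A test with both error probabilities at most $\alpha$ for all nuisance parameters would make this distance at least $1-2\alpha$. Hence $\rho_N\ge(N\beta)^{-1/2}$ at $\gamma=x_1-\tau$. This proves (c) and the lower bound in (b).

For (a), take $\tau=\tau_*$ and $u=0$. The same integral is then at most $C\delta^2$, and it suffices to let $\delta$ be a small multiple of $N^{-1/2}$.
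\done

\section{Worked example}
\label{example}

Take model (\ref{se}) with duplicate measurements at the doses $0$, $1$ and $2$, and let $\tau=-\gamma$ be the equivalent dose. The statistic
\[
(y_{21}-y_{11})(y_{22}-y_{12})-y_{11}(y_{31}-y_{21})
\]
has mean
\[
a^2e^{-c\tau}(1-e^{-c})(e^{-c\tau}-e^{-c}).
\]
Whatever the values of $a$, $c$ and $\sigma$, this mean is zero at $\tau=1$ and otherwise has the sign of $1-\tau$. The average of the statistic over $N$ specimens therefore detects departures of order $N^{-1/2}$ from $\tau=1$.

For the hypothesis $\tau=\sqrt2$ no such statistic exists. By Result~\ref{res1}, one that has mean zero under the hypothesis has mean zero everywhere. By Result~\ref{res4}, the detectable departures are larger than $N^{-1/2}$ by a factor $\exp\{(\log N)^{1/3+o(1)}\}$. Adding any fixed number of replicates or of rational positive doses changes neither conclusion.

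The simulations in \cite{ln} imitate the QNL84-2 partial bleach data. They use the unbleached curve $142853\,[1-\exp\{-(x+123.182)/393.065\}]$ and $\gamma=-87.45$. The curves then meet at height $h\approx1.24\times10^4$, so this is an interior point of model (\ref{pb}). Result~\ref{res2} applies to every neighbourhood of it. No correction of the four estimators compared there, provided it has a finite mean throughout the model, can be exactly unbiased on such a neighbourhood.

\section{Concluding remarks and Discussion}
\label{conclude}

For saturating models with normal proportional errors, useful inference on the equivalent dose must be approximate or conservative. With many saturating exponential curves, under (A1) and (A2), conservative inference achieves the parametric rate at rational values and loses a factor $\exp\{(\log N)^{1/3+o(1)}\}$ at Diophantine values. The loss of a power of $N$ in Result~\ref{res4}(c) occurs at values that are close to, but different from, a rational number. Thus the fast rate at rational values is not uniform in any neighbourhood.

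These results do not say that small $\sigma$ approximations are inaccurate for a single data set. The constants depend on $\sigma$, and we make no claim about the value of $N$ at which the losses become noticeable. The confidence set of Section~\ref{upper} was built to establish a rate and is not proposed for routine use.

We have not removed the factor $(\log\log N)^{4/3}$ between the two bounds in Result~\ref{res4}(b), and we have not determined the worst case rate in (c). The equally spaced duplicated doses in (A1) were used only for the upper bounds.

\section*{Appendix}

Here we prove Result~\ref{res5}. Write $q=e^{-c}$. The definition of $U_t$ is equivalent to
\begin{equation}
\label{identity}
U_t\,e^{ct}=U_t+1-q .
\end{equation}

\noindent{\em Step 1: further moments, and the rational case.}
Let $j,k\ge0$ be integers with $j+2k\le n$. By (\ref{identity}),
\[
U_t^ne^{-c(j-kt)}=U_t^{n-k}q^j(U_t+1-q)^k .
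\]
The right side is a combination of monomials $U_t^{n'}q^{j'}$ with $j'\le n'\le n$. Its coefficients do not depend on $t$, and their absolute values sum to $3^k$. Therefore
\begin{equation}
\label{moments}
\Big|\int U_\tau^ne^{-c(j-k\tau)}\,dG-\int U_{\tau'}^ne^{-c(j-k\tau')}\,dG'\Big|\le\eta\,(6C_1)^nn! .
\end{equation}

Suppose that a fraction $r/s$ lies between $\tau$ and $\tau'$, endpoints included, and take $n=r+2s$. For $t\in T$ and $c\in I$, the function $U_t^n\{e^{-c(r-st)}-1\}$ has the sign of $t-r/s$ and modulus at least $\kappa|t-r/s|$, where $\kappa$ depends on $s$. Applying (\ref{moments}) with $(j,k)=(r,s)$ and $(0,0)$ gives $\eta\ge\kappa\delta$. This settles the case of rational $\tau$. With $s=\lceil1/\delta_0\rceil$, it also settles the case $\delta>\delta_0$.

For the rest of the proof, $\tau$ is Diophantine and $\delta$ is small. We may assume $\eta\le\delta$, since otherwise there is nothing to prove. Put $\Delta=G-G'$ and $K=C_2m$, with $C_2$ a large constant. Then
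\begin{equation}
\label{grid}
\Big|\int U_\tau^ne^{-c(j-k\tau)}\,d\Delta\Big|\le\delta K^n\qquad(n\ge1,\ j+2k\le n).
\end{equation}
For $n\le m$ this follows from (\ref{moments}), because $n!\le m^n$ and replacing $\tau'$ by $\tau$ changes the second integral by at most $\delta C^n$. For $n>m$ the left side is at most $C^n\le\delta(eC)^n$.

The main task is to extend (\ref{grid}) from the exponents $j-k\tau$ to a continuum of exponents. This resembles bounding a polynomial by its values on a grid, as in Coppersmith and Rivlin \cite{cr}.

\medskip\noindent{\em Step 2: a bound for Laplace transforms.}
Let $R\ge1$, and let $\nu$ be a signed measure on $[0,R]$ with total variation at most $e^m$. Suppose that $\Lambda(\lambda)=\int e^{-c\lambda}\,d\nu$ satisfies $|\Lambda(\lambda)|\le e^{R\lambda}$ for all $\lambda\ge0$. We claim that, for every entire function $\chi$ and every $\rho\ge24R$,
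\begin{equation}
\label{laplace}
\Big|\int\chi\,d\nu\Big|\le4e^{16mR/\rho}\max_{|c|\le\rho}|\chi(c)| .
\end{equation}
The entire function $\Lambda(z^2)e^{-Rz^2}$ has modulus at most $1$ on the real line, and at most $\exp(m+2Ry^2)$ where ${\rm Im}\,z=y$. Apply the three lines theorem between $y=0$ and $y=\pm\{m/(2R)\}^{1/2}$, and use the second bound directly outside these strips. The logarithm of the modulus is then at most $(8mR)^{1/2}|y|+2Ry^2$ everywhere. Hence, for complex $\lambda$,
\[
\log|\Lambda(\lambda)|\le(8mR|\lambda|)^{1/2}+3R|\lambda|\le16mR/\rho+\rho|\lambda|/4 .
\]
Cauchy's inequality on $|\lambda|=4k/\rho$ gives $|\int c^k\,d\nu|\le e^{16mR/\rho}(e\rho/4)^k$ for $k\ge1$, and this bound also holds for $k=0$. Integrating the Taylor series of $\chi$ proves (\ref{laplace}), since $\sum_k(e/4)^k<4$.

From now on we take
\[
R=\log(3K),\qquad D=\lceil(3200\,mR)^{1/3}\rceil,\qquad\rho=D/10 .
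\]
For small $\delta$ we have $I\subset[0,R]$ and $\rho\ge24R$, and the factor $4e^{16mR/\rho}$ is at most $e^{D^2/16}$.

\medskip\noindent{\em Step 3: two exponential sums.}
Put $\omega=e^{2\pi\ii\tau}$ and
\[
Q(w)=\prod_{0<|l|\le D}\left(\frac{w-\omega^l}{1-\omega^l}\right)^2 .
\]
Let $A(w)=\sum_kA_kw^k$ be either $Q(w)$ or $(w-1)Q(w)$. It has real coefficients and degree at most $4D+1$, and $\sum|A_k|\le C^D$ by (\ref{product}). Let $\varphi$ be the standard normal density. For $\lambda\in B=[D,D+1+\tau]$, define
\[
\Psi_{A,\lambda}(c,t)=\sum_kA_k\sum_{j\in\mathbb Z:\ |j-k\tau-\lambda|\le D}\varphi(j-k\tau-\lambda)\,e^{-c(j-kt)} .
\]
Every term has $j\ge0$ and $j+2k\le n_0$, for an integer $n_0\le CD$ that does not depend on $A$ or $\lambda$. The absolute values of the coefficients sum to at most $C^D$.

If $j$ ran over all integers, Poisson's summation formula would make the sum equal to
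\[
e^{-c\lambda}\sum_{l\in\mathbb Z}e^{-2\pi\ii l\lambda}\,e^{(c+2\pi\ii l)^2/2}\,A\big(e^{c(t-\tau)}\omega^{-l}\big).
\]
Take $t=\tau$ and complex $c$ with $|c|\le D/10$. The terms with $0<|l|\le D$ vanish together with their first derivatives in $t$, because $A$ has double zeros there. Relative to $e^{c^2/2-c\lambda}$, the terms with $|l|>D$ contribute at most
\[
C^D\sum_{|l|>D}e^{2\pi|l||c|-2\pi^2l^2}\le C^De^{-D^2}.
\]
On the same scale, the omitted values of $j$ contribute at most $C^De^{D^2/200-0.4D^2}$. Differentiation in $t$ multiplies these bounds by at most $D^2$. For large $D$ we conclude that
\begin{align}
\Psi_{A,\lambda}(c,\tau)&=e^{c^2/2-c\lambda}\{A(1)+r_0(c)\},\label{psi0}\\
\partial_t\Psi_{A,\lambda}(c,\tau)&=e^{c^2/2-c\lambda}\{cA'(1)+r_1(c)\},\label{psi1}
\end{align}
where $r_0$ and $r_1$ are entire and have modulus at most $e^{-D^2/4}$ on $|c|\le D/10$.

\medskip\noindent{\em Step 4: passage to all large exponents.}
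Define
\[
L_n(\lambda)=\int U_\tau^n\,e^{c^2/2-c\lambda}\,d\Delta,\qquad
M=\max\Big\{1,\ \sup_{n\ge n_0,\ \lambda\in B}\frac{|L_n(\lambda)|}{\delta K^n}\Big\}.
\]
The number $M$ is finite, because $K\ge\max_IU_\tau$. Identity (\ref{identity}) gives the recursion
\[
L_n(\lambda)=L_n(\lambda-1)+L_{n+1}(\lambda-1)-L_{n+1}(\lambda-1-\tau).
\]
If $\lambda>D+1+\tau$, all three arguments on the right lie in $[D,\lambda-1]$. Induction on $\lceil\lambda\rceil$, for all $n\ge n_0$ at once, shows that
\[
|L_n(\lambda)|\le M\delta K^n(3K)^{\lambda-D}\qquad(n\ge n_0,\ \lambda\ge D).
\]
The measure $d\nu_n=U_\tau^ne^{c^2/2-cD}\,d\Delta/(M\delta K^n)$ has total variation at most $1/\delta=e^m$. It therefore satisfies the hypotheses of Step 2, and for every entire $\chi$ and every $n\ge n_0$,
\begin{equation}
\label{carrier}
\Big|\int U_\tau^ne^{c^2/2-cD}\chi(c)\,d\Delta\Big|\le M\delta K^ne^{D^2/16}\max_{|c|\le D/10}|\chi(c)| .
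\end{equation}

Now take $A=Q$ and $\lambda\in B$. Since $Q(1)=1$, equation (\ref{psi0}) gives
\[
L_n(\lambda)=\int U_\tau^n\,\Psi_{Q,\lambda}(c,\tau)\,d\Delta-\int U_\tau^ne^{c^2/2-cD}\,e^{-c(\lambda-D)}r_0(c)\,d\Delta .
\]
By (\ref{grid}), the first integral has modulus at most $C^D\delta K^n$. By (\ref{carrier}), for large $D$ the second has modulus at most
\[
M\delta K^n\exp\{D^2/16+(1+\tau)D/10-D^2/4\}\le M\delta K^n/2 .
\]
Thus $M\le C^D+M/2$, that is, $M\le2C^D$.

\medskip\noindent{\em Step 5: conclusion.}
Take $A=(w-1)Q$, so that $A(1)=0$ and $A'(1)=1$. Put
\[
\Phi(c,t)=U_t(c)^{n_0}\,\Psi_{A,D}(c,t).
\]
Since $\log K\le C\log D$, we have $MK^{n_0}\le e^{CD\log D}$. By (\ref{psi0}) and (\ref{carrier}),
\begin{equation}
\label{first}
\Big|\int\Phi(c,\tau)\,d\Delta\Big|\le M\delta K^{n_0}e^{D^2/16-D^2/4}\le\delta e^{-D^2/8}.
\end{equation}
By (\ref{moments}),
\begin{equation}
\label{second}
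\Big|\int\Phi(c,\tau)\,dG-\int\Phi(c,\tau')\,dG'\Big|\le\eta\,e^{CD\log D}.
\end{equation}
For $c\in I$, equations (\ref{psi0}) and (\ref{psi1}) give
\[
\partial_t\Phi(c,\tau)=U_\tau^{n_0}e^{c^2/2-cD}\{c+O(De^{-D^2/4})\}\ge C^{-D}.
\]
Directly from the definition, $|\partial_t^2\Phi|\le C^D$ on $I\times T$. As $\delta=e^{-m}$ and $D=o(m)$, the second order term in Taylor's formula is negligible. The measure $G'$ is positive and has mass at least $W_0$, so
\begin{equation}
\label{third}
\Big|\int\{\Phi(c,\tau)-\Phi(c,\tau')\}\,dG'\Big|\ge\delta\,C^{-D}.
\end{equation}
The left side of (\ref{third}) is at most the sum of the left sides of (\ref{first}) and (\ref{second}). Hence $\eta\ge\delta e^{-CD\log D}$ for small $\delta$. Since $D\log D\le Cm^{1/3}(\log m)^{4/3}$, Result~\ref{res5} follows.
\done

\end{document}
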